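# Windows of Minority Collapse: High-Dimensional Supervised Contrastive Geometry with More Classes than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory of the supervised contrastive loss treats minority collapse as a threshold effect: once one head class holds most of the data, the whole tail merges at a point. That theory needs about as many feature dimensions as classes. We show that collapse behaves differently when classes outnumber dimensions. We study global minimizers of the full-batch loss over unconstrained unit features, at a fixed temperature, as the dimension $h\to\infty$. The data have fewer than $h$ head classes, whose shares are of order $1/h$ and exceed an explicit cutoff, and a sufficiently large tail of much smaller classes. We locate the tail relative to almost every head. Almost every head whose size lies inside an explicit window gathers tail classes near its antipode, where they merge exactly. As a result, at every temperature, any prescribed fraction below one of the tail classes can collapse at an imbalance factor that stays bounded as the number of classes grows. When $h\ll K\ll h^{3/2}$ classes have two sizes, a further constant-factor increase in imbalance separates almost all tail classes again. For a single head and a sufficiently fine tail, we find a collapse window with sharp endpoints at every head-share scale $h^{-1},h^{-2},\dots$

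## 1 Introduction

Real datasets usually have a few frequent classes (*head classes*) and many rare ones (*tail classes*). This imbalance changes the geometry of the learned features. In the worst case, called *minority collapse* (Fang et al., 2021), different tail classes receive the same feature, and no classifier built on that feature can tell them apart.

For the *supervised contrastive loss* (SC loss; Khosla et al., 2020), balanced data are well understood: if $K$ classes are embedded in $h\ge K-1$ dimensions, their optimal centers form a regular simplex (Graf et al., 2021). Yi et al. (2025) solved the one-vs-all problem under the same condition on $h$. At temperature 1, the tail centers approach one another as the imbalance factor $\rho$ grows, and they coincide once $\rho$ exceeds about $12.16(K-1)$. The head then holds over 92% of the data. This suggests that collapse is monotone in $\rho$ and is remote when $K$ is large.

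Large label sets, however, violate the condition on $h$. For example, Yi et al. embed the 8,142 classes of iNaturalist 2018 in 1,024 dimensions. Classes must then compete for directions. A rank constraint on the Gram matrix becomes active, and the convex programs of earlier work no longer describe the optimum.

We study this competition for unconstrained features, at a fixed temperature, as $h\to\infty$. The decisive quantity is the size of a head relative to the amount of data that one dimension carries. A large head keeps a direction to itself. A somewhat smaller head must share its direction, and the cheapest place for the tail classes that join it is the antipode. Each head can therefore create its own collapsed group, although it holds only a share of order $1/h$.

We make the following contributions.

- **Geometry with many heads.** For heads of unequal sizes above an explicit cutoff and a fine tail, we find the angle and the share of the tail classes attached to almost every head. Inside an explicit window, almost all of them merge exactly (Theorem 1).
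- **Collapse at bounded imbalance.** For every temperature and every $f<1$, there are two-size distributions with $K=O(h)$ and $\rho=O(1)$ whose global minimizers all collapse a fraction $f$ of the tail classes, for all large $h$ (Corollary 2).
- **More imbalance can remove collapse.** For two-size distributions with $h\ll K\ll h^{3/2}$ and heads above the window, almost every tail class is nearly orthogonal to all other tail classes (Theorem 2, Corollary 1).
- **Infinitely many windows.** In the one-vs-all problem with $K\gg h^{2j}$, collapse occurs in a window at $\rho\asymp K/h^j$, for every $j\ge1$. We compute both endpoints (Theorem 3).

## 2 Related Work

### 2.1 Representation Geometry for Imbalanced Data

Fang et al. (2021) identified minority collapse, and Hong & Ling (2024) found its threshold for the cross-entropy loss. For the SC loss, Behnia & Thrampoulidis (2024) and Vock et al. (2026) prove that the optimal Gram matrix is unique when there are enough dimensions. Jeong et al. (2026) show that imbalance rules out the regular simplex.

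The closest results are the one-vs-all thresholds of Yi et al. (2025) and Nguyen et al. (2026). Both assume $h\ge K-1$, and both leave more general class distributions open. Our results allow many heads, but they are asymptotic and concern the complementary range of dimensions.

### 2.2 More Vectors than Dimensions

Jiang et al. (2024) and Alcala et al. (2026) study neural collapse with $K>h+1$ for the cross-entropy loss. Casazza et al. (2006) minimize the frame potential for vectors of unequal lengths and show that the longest vectors take private directions. That problem is the quadratic part of ours, and our windows come from the higher-order terms. Private directions and antipodal pairs were also observed in toy autoencoders by Elhage et al. (2022).

Our proofs use the link between contrastive losses and Gaussian energy (Wang & Isola, 2020). They also use nonnegative test functions and quadrature rules, in the tradition of Delsarte et al. (1977), Levenshtein (1998) and Cohn & Kumar (2007).

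## 3 Theoretical Analysis: Competition for Dimensions Collapses Tail Classes

We first define the functions that describe the tail around one head. We then treat many heads (Theorems 1 and 2) and return to the one-vs-all problem (Theorem 3).

### 3.1 Preliminaries

There are $N$ samples in $K$ classes. Class $k$ has index set $B_k$, size $N_k\ge2$ and *share* $p_k=N_k/N$. For a set $T$ of classes, put $p(T)=\sum_{k\in T}p_k$. The temperature $\tau>0$ is fixed, and $\beta=1/\tau$. All limits are along sequences of problems with $h\to\infty$, and $A\ll B$ means $A=o(B)$.

**Definition 1** (SC loss). *For $z_1,\dots,z_N\in\mathbb S^{h-1}$,*
$$\mathcal L_{\rm SC}=-\sum_{k=1}^K\sum_{i\in B_k}\frac1{N_k-1}\sum_{j\in B_k\setminus\{i\}}\log\frac{e^{\beta\langle z_i,z_j\rangle}}{\sum_{l\ne i}e^{\beta\langle z_i,z_l\rangle}} .$$

A *minimizer* always means a global minimizer over $(\mathbb S^{h-1})^N$. In every dimension, a minimizer places all samples of class $k$ at one unit vector $\bar z_k$, the *center* of the class (Lemma 1).

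**Definition 2** (Window and tail profile). *For an integer $j\ge1$, let*
$$\varphi(t)=(2j)!\sum_{i\ge0}\frac{(\beta t)^i}{(2j+i)!}=2j\int_0^1(1-s)^{2j-1}e^{\beta st}\,ds .$$
*The window of order $j$ is $(w^-,w^+)$, where*
$$w^-=\frac{\varphi'(1)}{\varphi(-1)\varphi'(1)+\varphi(1)\varphi'(-1)},\qquad w^+=\frac1{\varphi(-1)} .$$
*For $w\ge w^-$, put $a(w)=1$ and $m(w)=\max\{0,1-w\varphi(-1)\}/\varphi(1)$. For $0<w<w^-$, let $(m(w),a(w))$ be the unique solution in $(0,\infty)\times(0,1)$ of*
$$w\varphi(-a)+m\varphi(a^2)=1,\qquad w\varphi'(-a)=ma\,\varphi'(a^2).\tag{1}$$

Lemma 3 justifies this definition. Except in Theorem 3, we take $j=1$. Then $\varphi'(-1)=e^{-\beta}\varphi'(1)$, and
$$\varphi(t)=\frac{2(e^{\beta t}-1-\beta t)}{\beta^2t^2},\qquad w^-=\frac{\beta}{2(1-e^{-\beta})},\qquad w^+=\frac{\beta^2}{2(e^{-\beta}-1+\beta)} .$$

**Definition 3** (Level). *Let classes $1,\dots,H$ be the heads, where $0\le H<h$, and let $q>0$ be the total share of the remaining tail classes. The level $\lambda$ is the unique positive solution of*
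$$\lambda\Big(h-H+\sum_{k\le H}m(p_k/\lambda)\Big)=q.\tag{2}$$
*We write $w_k=p_k/\lambda$ for every class, and $m_k=m(w_k)$, $a_k=a(w_k)$ for the heads.*

### 3.2 Optimal Representation Configuration

**Optimal Configuration for Many Heads.** We assume that, for a fixed $\eta>0$:

(H1) $\sqrt{w^+}+\eta\le w_k\le1/\eta$ for all $k\le H$.

(H2) $\sum_{l>H}p_l^2=o(1/h)$.

(H3) $q_0:=q-\lambda\sum_{k\le H}m_k/a_k^2\ge\eta$.

Condition (H2) says that typical tail classes are much smaller than the heads. Condition (H3) says that some of the tail is left after every head has taken its part.

**Theorem 1.** *Assume (H1)–(H3), and take any sequence of minimizers. There are numbers $\delta\to0$ and sets $\mathcal E$ of exceptional classes, with $p(\mathcal E)\to0$, such that the following holds. Put*
$$T_k=\{l>H:\ |\langle\bar z_k,\bar z_l\rangle+a_k|\le\delta\}.$$
*Then, uniformly over heads $k\notin\mathcal E$:*

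*(A1) $\sum_{k'\le H,\,k'\ne k}\langle\bar z_k,\bar z_{k'}\rangle^2=o(1)$.*

*(A2) $p(T_k)=(m_k/a_k^2+o(1))\lambda$.*

*(A3) $\langle\bar z_k,\bar z_l\rangle=o(1)$ for every tail class $l\notin T_k\cup\mathcal E$.*

*For every fixed $\varepsilon>0$ and all large $h$, these heads behave as follows.*

*(Case 1) If $w_k\le w^--\varepsilon$ and $l\in T_k\setminus\mathcal E$, the classes centered at $\bar z_l$ have total share $o(\lambda)$.*

*(Case 2) If $w^-+\varepsilon\le w_k<w^+$, all classes in $T_k\setminus\mathcal E$ have exactly the same center.*

*(Case 3) If $w_k\ge w^+$, then $T_k\subset\mathcal E$.*

The proof is in Appendix B.1. An identity writes the Gaussian energy as a constant plus nonnegative terms, which locates the centers approximately. First- and second-order optimality conditions then turn closeness into equality.

**Remark 1.** *Since $w^+>1$, condition (H1) allows part of the window at every temperature. The inequality $\sqrt{w^+}<w^-$ is equivalent to $e^{-\beta}-1+\beta>2(1-e^{-\beta})^2$, which holds for $\beta\ge3$. Thus for $\tau\le1/3$, Theorem 1 covers the whole window and the transitions at both ends.*

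**Separation above the Window.** Case 3 still permits tail classes to merge in small groups away from the heads. The next theorem rules this out for almost all of them.

**Theorem 2.** *Assume (H1)–(H3) and $w_k\ge w^+$ for all $k\le H$. Suppose that $S=\sum_{l>H}p_l^2$ satisfies $S\gg h^{-3/2}+h\max_{l>H}p_l^2$. Then every sequence of minimizers satisfies*
$$\sum_{l,l'>H,\ l\ne l'}p_lp_{l'}\langle\bar z_l,\bar z_{l'}\rangle^4=o(S).$$

**Step Imbalance.** Fix $\alpha\in(0,1)$. Consider $n$ tail classes of equal size and $H=\lfloor\alpha h\rfloor$ heads, each $\rho$ times as large as a tail class.

**Corollary 1.** *Let $n/h\to\infty$ and $\rho h/n\to r\in(0,\infty)$. Every sequence of minimizers has the following properties.*

*(i) Suppose $r=w/(1-\alpha+\alpha m(w))$ with $\max\{w^-,\sqrt{w^+}\}<w<w^+$. Then there are $(\alpha+o(1))h$ disjoint groups of $(m(w)/w+o(1))\rho$ tail classes, and the classes in each group have exactly the same center. The fraction of tail classes in these groups tends to*
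$$\frac{\alpha m(w)}{1-\alpha+\alpha m(w)}.\tag{3}$$

*(ii) Suppose $r>w^+/(1-\alpha)$ and $n\ll h^{3/2}$. Then all but $o(n)$ tail centers have inner product $o(1)$ with every other tail center.*

**Corollary 2.** *For every $\tau>0$ and $f<1$, there are $\alpha\in(0,1)$ and integers $L,\rho$ with the following property. For all large $h$, with $\lfloor\alpha h\rfloor$ heads, $Lh$ tail classes and imbalance factor $\rho$, every minimizer gives at least a fraction $f$ of the tail classes the same center as some other tail class.*

**Remark 2.** *The collapse in Corollary 1(i) is caused by the shortage of dimensions. Embed the same data in at least $K$ dimensions. The optimal Gram matrix is then unique (Vock et al., 2026, Theorem 3.13), so by symmetry all pairs of tail centers have the same inner product. Lemma 2, applied with orthonormal centers as the competitor, shows that this inner product tends to zero.*

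**Optimal Configuration for One Head.** With a single head, no cutoff is needed, and the phenomenon repeats at every scale.

**Theorem 3.** *Fix $j\ge1$ and $w>0$, and use Definition 2 with this $j$. Suppose*
$$p_1=(w+o(1))\frac{j!}{h^j},\qquad\sum_{l\ge2}p_l^2=o(h^{-2j}).$$
*For any sequence of minimizers, let $p^*$ be the largest total share of classes $l\ge2$ that have a common center.*

*(Case 1) If $w<w^-$, then $p^*/p_1\to0$.*

*(Case 2) If $w^-<w<w^+$, then $p^*/p_1\to m(w)/w>0$.*

*(Case 3) If $w\ge w^+$, then $p^*/p_1\to0$.*

**Remark 3.** *For $K-1\gg h^{2j}$ equal tail classes, the window is $w^-<\rho h^j/(j!K)<w^+$. As $\tau\to\infty$, it tends to $h^j/j!<1/p_1<2h^j/j!$. These endpoints are the leading terms of the lower bounds of Delsarte et al. (1977) on the sizes of spherical $2j$- and $(2j+1)$-designs.*

**Numerical Examples.** At $\tau=1$ we have $w^-\approx0.791$, $\sqrt{w^+}\approx1.166$ and $w^+\approx1.359$. Take $\alpha=0.9$ and $h\ll n\ll h^{3/2}$. For $\rho\approx6.92\,n/h$, which corresponds to $w=1.2$, the merged groups contain about 42% of the tail classes in the limit. For $\rho=14\,n/h$, the merged fraction tends to zero.

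At $\tau=0.1$ we have $\sqrt{w^+}\approx2.36$, $w^-\approx5.00$ and $w^+\approx5.56$. A head with $w_k\approx2.57$ is in Case 1. It holds tail classes of total share about $0.16\lambda$ at an angle of about $127^\circ$.

Approximate merging needs only small constants. At $\tau=1$, with $h$ heads, $2h$ tail classes and $\rho=7$, all but $o(h)$ tail classes form pairs whose centers are at distance $o(1)$ (Appendix B.3).

## 4 Conclusion

In the high-dimensional regimes studied here, minority collapse is governed by the size of a head relative to the capacity of one dimension. It needs no dominant class, it can occur at many points at once, and it can disappear when the imbalance grows. In particular, partially rebalancing a dataset can move its optimal representation into a collapse window.

## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule, Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
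- Behnia, Thrampoulidis (2024). Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884.
- Cameron, Goethals, Seidel (1978). Strongly regular graphs having strongly regular subconstituents. *J. Algebra* 55.
- Casazza, Fickus, Kovačević, Leon, Tremain (2006). A physical interpretation of tight frames. In *Harmonic Analysis and Applications*.
- Cohn, Kumar (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20.
- Delsarte, Goethals, Seidel (1977). Spherical codes and designs. *Geom. Dedicata* 6.
- Elhage et al. (2022). Toy models of superposition. *Transformer Circuits Thread*.
- Fang, He, Long, Su (2021). Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS* 118.
- Graf, Hofer, Niethammer, Kwitt (2021). Dissecting supervised contrastive learning. *ICML*.
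- Hong, Ling (2024). Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. *JMLR* 25.
- Jeong, Sohn, Lee (2026). Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039.
- Jiang, Zhou, Wang, Qu, Mixon, You, Zhu (2024). Generalized neural collapse for a large number of classes. *ICML*.
- Khosla et al. (2020). Supervised contrastive learning. *NeurIPS*.
- Levenshtein (1998). Universal bounds for codes and designs. In *Handbook of Coding Theory*.
- Nguyen, Aeron, Brown, Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
- Vock, Duchesnay, Dufumier (2026). A unified geometric framework for weighted contrastive learning. arXiv:2605.13943.
- Wang, Isola (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.
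- Yi, Yao, Lyu, Ling, Douady, Chen (2025). Geometry of long-tailed representation learning: Rebalancing features for skewed distributions. *ICLR*.

## A Appendix A

### A.1 More Explanation of Theorem 1

With $(m,a)=(m(w),a(w))$, define
$$V_w(t)=w\varphi(t)+m\varphi(-at)-1 .$$
Informally, $t^2V_w(t)$ is the cost of placing a little tail mass at inner product $t$ with a head. The first term is repulsion from the head. The second is repulsion from the tail classes already attached to it. The third is the gain from leaving the crowded remaining dimensions.

The function $V_w$ is strictly convex, so the tail selects one angle. Above the window, $V_w$ is positive and the head stays alone. Inside the window, $V_w$ vanishes at $-1$ with positive slope, and this slope forces exact merging. Below the window, the minimum moves into $(-1,0)$.

### A.2 Limitations

The results concern global minimizers with unconstrained features. They give no rate in $h$, and the constants can be exponential in $1/\tau$. For example, $m(w)/w\le e^{-1/\tau}$ in the first window.

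Theorem 1 does not cover distributions with order $h$ classes whose shares are comparable to $\lambda$ but lie below the cutoff in (H1). For $\tau>1/3$, it may cover only the upper part of the window. Theorem 3 and Case 1 of Theorem 1 do not exclude merged groups that are much smaller than the head.

## B Appendix B

We write $z_k$ for $\bar z_k$, except in Lemma 1, and put $t_{kl}=z_k\cdot z_l$. Constants $c,C>0$ do not depend on $h$. We use the following notation.

- $\mu=\sum_kp_k\delta_{z_k}$, $M=\int y\,d\mu$ and $\Sigma=\int yy^\top d\mu$.
- $\sigma$ is the uniform probability measure on $\mathbb S^{h-1}$, and $b_0=\int e^{\beta x\cdot y}d\sigma(y)=1+O(1/h)$ for unit $x$.
- $\gamma=e^\beta/N$ and $b=b_0-\gamma$. In all our settings $N\to\infty$, so $\gamma\to0$.
- $F(x)=\int e^{\beta x\cdot y}d\mu(y)-\gamma$, $u=1/F$ and $J(\mu)=\int\log F\,d\mu$.
- $U(x)=\log F(x)+\int e^{\beta x\cdot y}u(y)\,d\mu(y)$ for $|x|\le1$.
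- $D(\mu)=\iint e^{\beta x\cdot y}d\mu\,d\mu-b_0$.

### B.1 Proof of Theorem 1

#### B.1.1 Steps of Proof

Write $V_k=V_{w_k}$. Equation (2) is equivalent to
$$\lambda\Big(h+\sum_{k\le H}(w_k+m_k-1)\Big)=1 .$$
Since $1\le w_k\le1/\eta$ and $0\le m_k\le1$, we have $c/h\le\lambda\le1/h$. By (H3), $d:=h-H\ge\eta h$. By Lemma 3, $a_k\ge c$ and $V_k(t)\ge c(t+a_k)^2$.

**Step 1: An identity for the energy.** Give $\bigoplus_{i\ge2}(\mathbb R^h)^{\otimes i}$ the inner product $\sum_ic_i\langle A_i,B_i\rangle$, where $c_i=2\beta^{i-2}/i!$. For $\Phi(x)=(x^{\otimes i})_{i\ge2}$ and $t=x\cdot y$, we have $\langle\Phi(x),\Phi(y)\rangle=t^2\varphi(t)$. Regard the identity matrix $I$ as an element of degree two, and put
$$\Xi=\frac1\lambda\int\Phi\,d\mu-I,\qquad y_{k,i}=w_k+m_k(-a_k)^{i-2}-\mathbf 1_{i=2},$$
$$Y_k=(y_{k,i}z_k^{\otimes i})_{i\ge2},\qquad R=\Xi-\sum_{k\le H}Y_k .$$

Since $\sum_ic_iy_{k,i}t^{i-2}=V_k(t)$, we have
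$$\langle Y_k,\Phi(z_l)\rangle=t_{kl}^2V_k(t_{kl}),\qquad\langle Y_k,I\rangle=V_k(0),$$
$$\langle Y_k,Y_{k'}\rangle=t^2\big[w_{k'}V_k(t)+m_{k'}V_k(-a_{k'}t)-V_k(0)\big],\qquad t=t_{kk'} .$$
As $m_kV_k(-a_k)=0$, this gives $\|Y_k\|^2=w_kV_k(1)-V_k(0)$, which does not depend on the configuration.

Expand $\|\Xi\|^2=\|R\|^2+2\langle\Xi,\sum Y_k\rangle-\|\sum Y_k\|^2$, and average the terms $(k,k')$ and $(k',k)$. The result is
$$\begin{aligned}\Delta(\mu)&:=\frac{2|M|^2}{\beta\lambda^2}+\|\Xi\|^2-\sum_{k\le H}\|Y_k\|^2\\&=\frac{2|M|^2}{\beta\lambda^2}+\|R\|^2+\sum_{k\ne k'\le H}t_{kk'}^2W_{kk'}(t_{kk'})+2\sum_{k\le H<l}w_lt_{kl}^2V_k(t_{kl}),\end{aligned}\tag{4}$$
where
$$W_{kk'}(t)=w_kw_{k'}\varphi(t)-m_km_{k'}\varphi(a_ka_{k'}t)+m_k+m_{k'}-1 .$$

If $a_k\ge a_{k'}$, then $m_k\varphi(a_ka_{k'}t)\le m_k\varphi(a_k^2)\le1$. By symmetry and (H1),
$$W_{kk'}(t)\ge w_kw_{k'}\varphi(-1)-1\ge c .$$
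Thus every term in the second line of (4) is nonnegative.

Finally, $D=1-b_0+\beta|M|^2+\frac{\beta^2}2\|\int\Phi\,d\mu\|^2$ and $\langle\Phi(x),I\rangle=1$ for unit $x$. Hence $D=\frac12\beta^2\lambda^2\Delta+\text{const}$. By Lemma 2, a minimizer $\mu$ and any competitor $\mu'$ with $D(\mu')=O(1/h)$ satisfy
$$\Delta(\mu)\le\Delta(\mu')+O(\sqrt h).\tag{5}$$

**Step 2: A competitor.** Place the heads at orthonormal vectors $e_k$. Let $P$ be the projection onto their orthogonal complement, and let $\xi$ be a uniform unit vector in that complement. Put
$$v_0=-\frac\lambda{q_0}\sum_{k\le H}(w_k-m_k/a_k)e_k .$$
Then $|v_0|^2=O(1/h)$ and $v_0\cdot e_k=O(1/h)$.

For the moment, treat the tail as divisible. For each $k$, give mass $\lambda m_k/a_k^2$ to the law of $-a_ke_k+\sqrt{1-a_k^2}\,\xi$, which we call ring $k$. Give mass $q_0$ to the law of $v_0+\sqrt{1-|v_0|^2}\,\xi$. Together with the heads, this defines a probability measure $\bar\mu$ with mean zero and second moment
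$$\lambda\sum_k(w_k+m_k)e_ke_k^\top+q_0v_0v_0^\top+\lambda'P .$$
Taking traces gives $\lambda'=\lambda+O(h^{-2})$. So $\Xi_2$ is within $O(1)$ of $\sum_ky_{k,2}e_ke_k^\top$, and $\|\Xi_2\|^2=\sum_ky_{k,2}^2+O(\sqrt h)$.

The degrees $i\ge3$ contribute $\lambda^{-2}\iint t^2(\varphi(t)-1)\,d\bar\mu\,d\bar\mu$, where $t=x\cdot y$ and the integrand is $O(|t|^3)$. There are two kinds of pairs.

- Both points belong to head $k$ or ring $k$, for the same $k$. These pairs have total mass $O(1/h)$, and $t$ is $1$, $-a_k$ or $a_k^2+O(|\xi\cdot\xi'|)$. They contribute $\sum_k\sum_{i\ge3}c_iy_{k,i}^2+O(\sqrt h)$.
- For all other pairs, $|t|\le|\xi\cdot\xi'|+O(1/h)$. They contribute $O(\lambda^{-2}h^{-3/2})=O(\sqrt h)$.

Therefore $\Delta(\bar\mu)=O(\sqrt h)$ and $D(\bar\mu)=O(1/h)$.

Now draw the tail centers independently from the normalized tail of $\bar\mu$. Only the diagonal terms change in expectation, so the resulting configuration $\mu'$ satisfies
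$$\mathbb E\,D(\mu')\le D(\bar\mu)+e^\beta\sum_{l>H}p_l^2 .\tag{6}$$
By (H2) and (5), every minimizer has $\Delta(\mu)=o(h)$. From now on $\mu$ is a minimizer. By (4),
$$|M|^2=o(1/h),\quad\|R\|^2=o(h),\quad\sum_{k\ne k'\le H}t_{kk'}^2=o(h),\quad\sum_{k\le H<l}p_lt_{kl}^2(t_{kl}+a_k)^2=o(1).\tag{7}$$

**Step 3: Approximate geometry.** We say that a property holds for *typical* classes if the exceptions have total share $o(1)$. All exceptions are put into $\mathcal E$.

Choose $\delta\to0$ so slowly that the last sum in (7) is $o(\delta^2)$. Then
$$\sum_{l>H}p_l\sum_{k:\,l\notin T_k}t_{kl}^2=o(1).\tag{8}$$
Markov's inequality, applied to (7) and (8), gives (A1) and (A3).

For every choice of signs, (7) gives $\|\sum_k\pm z_k^{\otimes2}\|^2=O(h)$. Hence $\sum_k|\langle R_2,z_k^{\otimes2}\rangle|=o(h)$. On the other hand,
$$\langle R_2,z_k^{\otimes2}\rangle=\sum_{l>H}w_lt_{kl}^2-m_k+\sum_{k'\le H,\,k'\ne k}(1-m_{k'})t_{kk'}^2 .$$
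Using (7), (8) and $t_{kl}^2=a_k^2(1+O(\delta))$ on $T_k$, we obtain
$$\sum_{k\le H}\big|p(T_k)-\lambda m_k/a_k^2\big|=o(1).\tag{9}$$
This gives (A2).

There are $o(h)$ exceptional heads. By (9), the sets $T_k$ of exceptional heads and of heads with $m_k=0$ have total share $o(1)$. Adding them to $\mathcal E$ proves Case 3.

Call a tail class *free* if it lies in no $T_k$. By (9) and (H3), the free classes have total share at least $\eta-o(1)$.

**Step 4: Moments around a typical center.** We have $\int x^\top\Sigma x\,d\mu=\|\Sigma\|_F^2=O(1/h)$. So the set $A=\{x:x^\top\Sigma x\le L/h\}$ has measure at least $1-C/L$.

Fix $i\ge2$. By Schur's test, the kernel $(x\cdot y)^i$ has operator norm at most $L/h$ on $L^2(A,\mu)$. Since it is the Gram kernel of the tensors $x^{\otimes i}$,
$$\int_A\langle R_i,x^{\otimes i}\rangle^2d\mu\le\frac Lh\|R_i\|^2\to0 .$$
Thus $\langle R_i,x^{\otimes i}\rangle\to0$ in $\mu$-probability. By (8) and a diagonal argument, typical tail classes $l$ satisfy, for every fixed $i\ge2$,
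$$\frac1\lambda\int(z_l\cdot y)^id\mu(y)=\mathbf 1_{i=2}+\sum_{k:\,l\in T_k}y_{k,i}t_{kl}^i+o(1).\tag{10}$$

The heads in this sum satisfy (A1), so they are pairwise nearly orthogonal. Since $a_k\ge c$, there are at most $C$ of them, and the sum of their $a_k^2$ is at most $1+o(1)$.

Suppose one of these heads is in Case 1. Its $a_k$ is bounded away from $0$ and $1$, so every $|t_{kl}|$ in (10) is at most some fixed $\vartheta<1$. For even $i\ge4$, (10) then gives $\mu(\{z_l\})\le\lambda(C\vartheta^i+o(1))$. As $i$ is arbitrary, Case 1 follows.

If one of these heads is in Case 2, then $a_k=1$, and it is the only head in the sum.

**Step 5: The multipliers.** By Lemma 4, every center $x$ satisfies $\nabla U(x)=\Lambda(x)x$ for a scalar $\Lambda(x)$. We compute $\Lambda$ up to $o(\lambda)$.

Let $s=\|\Sigma\|_{\rm op}$. We have $\Sigma/\lambda=I+R_2+\sum_ky_{k,2}z_kz_k^\top$. By (7), the Gram matrix of the heads has operator norm $o(\sqrt h)$. Hence $s=o(h^{-1/2})$. Uniformly on the unit ball,
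$$F=1-\gamma+o(h^{-1/2}),\qquad|\nabla F|\le\beta|M|+Cs=o(h^{-1/2}).$$
Consequently, for $|x|\le1$ and $|v|=1$,
$$\nabla^2U(x)[v,v]=(2\beta^2+o(1))\int e^{\beta x\cdot y}(v\cdot y)^2d\mu(y)+o(\lambda).\tag{11}$$

Put $M_u=\int u(y)y\,d\mu$. By Cauchy–Schwarz, $M_u=M/(1-\gamma)+O(\sqrt{s/h})$. Also
$$\beta^{-1}\nabla U(x)=u(x)M+M_u+\int(u(x)+u(y))(e^{\beta x\cdot y}-1)\,y\,d\mu(y),\tag{12}$$
and the integral has norm at most $C\sqrt{s\,x^\top\Sigma x}$.

Since $\int(x\cdot M)^2d\mu\le s|M|^2$, Markov's inequality provides a center with $x^\top\Sigma x\le C/h$ and $|x\cdot M|\le|M|/2$. The tangential part of (12) vanishes at this center. Therefore $|M|+|M_u|=O(\sqrt{s/h})$, and
$$\int\big[(x\cdot M)^2+(x\cdot M_u)^2\big]d\mu=O(s^2/h)=o(\lambda^2).$$

Now take the inner product of (12) with $x$, and use $t(e^{\beta t}-1)=\frac\beta2\sum_{i\ge2}ic_it^i\ge0$. For typical centers,
$$\Lambda(x)=(\beta^2+o(1))\sum_{i\ge2}ic_i\int(x\cdot y)^id\mu(y)+o(\lambda).$$
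Every moment is dominated by the second, so we may insert (10) term by term. In Case 2,
$$\sum_iic_iy_{k,i}(-1)^i=2V_k(-1)-V_k'(-1)=-V_k'(-1).$$
Thus typical tail classes satisfy
$$\frac{\Lambda(z_l)}{\beta^2\lambda}=\begin{cases}2+o(1)&\text{if $l$ is free},\\2-V_k'(-1)+o(1)&\text{if $l\in T_k$ and $k$ is in Case 2}.\end{cases}\tag{13}$$

**Step 6: Every direction is filled.** We show that
$$\Sigma\succeq(1-o(1))\lambda I.\tag{14}$$
Let $x=z_l$ be a typical free center. By (H2), we may assume $p_l=o(\lambda)$. Lemma 4, (11) and (13) give, for all unit $v\perp x$,
$$\int e^{\beta x\cdot y}(v\cdot y)^2d\mu\ge(1-o(1))\lambda .$$
By (10), $\int(x\cdot y)^4d\mu=o(\lambda)$. For each fixed $\epsilon>0$, the set $\{|x\cdot y|>\epsilon\}$ therefore has mass $o(\lambda)$. It follows that $v^\top\Sigma v\ge(1-o(1))\lambda$ for all unit $v\perp x$.

Next let $v$ be any unit vector with $v^\top\Sigma v\le\lambda$. The typical free classes have total share at least $\eta/2$, so one of their centers satisfies $(v\cdot x)^2\le2\lambda/\eta$. By (10), it also satisfies $x^\top\Sigma x=O(\lambda)$. With $v'=v-(v\cdot x)x$,
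$$|\Sigma^{1/2}v|\ge|\Sigma^{1/2}v'|-|v\cdot x|\,|\Sigma^{1/2}x|\ge(1-o(1))\sqrt\lambda .$$
This proves (14).

**Step 7: Exact merging.** Let $k\notin\mathcal E$ be in Case 2. Suppose that two classes of $T_k\setminus\mathcal E$ have centers $x\ne x'$. Both centers are within $o(1)$ of $-z_k$. Put $v=(x-x')/|x-x'|$, so that $v\cdot x=|x-x'|/2=o(1)$.

Write $t=x\cdot y$. By (10), both $\int t^2d\mu$ and $\int t^4d\mu$ equal $(w_k+m_k+o(1))\lambda$. Also $(v\cdot y)^2\le2(1-t^2)+2(v\cdot x)^2$. For each fixed $\epsilon>0$, we get
$$\int_{|t|>\epsilon}(v\cdot y)^2d\mu\le\frac2{\epsilon^2}\int t^2\big(1-t^2+(v\cdot x)^2\big)d\mu=o(\lambda).$$
With (14), this gives $\int e^{\beta t}(v\cdot y)^2d\mu\ge(1-o(1))\lambda$. The segment $[x',x]$ has length $o(1)$, so (11) gives $\nabla^2U[v,v]\ge(2-o(1))\beta^2\lambda$ along it. Integrating,
$$(2-o(1))\beta^2\lambda\,|x-x'|^2\le(\nabla U(x)-\nabla U(x'))\cdot(x-x')=\frac{\Lambda(x)+\Lambda(x')}2\,|x-x'|^2 .$$
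By Lemma 3, $V_k'(-1)\ge c\varepsilon$. For large $h$ the last display contradicts (13). Hence $x=x'$, which proves Case 2. $\square$

#### B.1.2 Lemmas

**Lemma 1.** *For all $h$ and $K\ge2$, every minimizer is constant on each class, and its centers minimize $J$.*

*Proof.* For $i\in B_k$, let $s_i\le1$ be the mean of $z_i\cdot z_j$ over $j\in B_k\setminus\{i\}$. By Jensen's inequality, the loss of anchor $i$ is at least
$$\log\Big(N_k-1+e^{-\beta s_i}\sum_{l\notin B_k}e^{\beta z_i\cdot z_l}\Big)\ge\ell_i:=\log\Big(N_k-1+e^{-\beta}\sum_{l\notin B_k}e^{\beta z_i\cdot z_l}\Big).$$
The displayed inequality is strict if $s_i<1$.

Choose one sample from each class, uniformly and independently, and move the whole class to it. By concavity of the logarithm, the expected new loss is at most $\sum_i\ell_i$. So a minimizer has $s_i=1$ for all $i$. For such configurations, $\mathcal L_{\rm SC}=N(\log N-\beta+J(\mu))$. $\square$

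**Lemma 2.** *Let $h,N\to\infty$. Let $\mu$ be a minimizer, and let $\mu'$ be a configuration with the same shares and $D(\mu')\to0$. Put $\theta=(D(\mu')+1/h)^{1/2}$. Then*
$$D(\mu)\le(1+C\theta)D(\mu').$$
*Moreover, $\|\Sigma\|_F\le C\theta$, and the operator $\mathcal K$ on $L^2(\mu)$ with kernel $e^{\beta x\cdot y}-b_0$ has norm at most $C\theta$.*

*Proof.* Let $\Psi(x)=(x^{\otimes i})_{i\ge0}$, with weight $\beta^i/i!$ on degree $i$, so that $\langle\Psi(x),\Psi(y)\rangle=e^{\beta x\cdot y}$. Put $\bar\Psi=\int\Psi\,d\sigma$. The kernel of $\mathcal K$ is $\langle\Psi(x)-\bar\Psi,\Psi(y)-\bar\Psi\rangle$, so $\mathcal K\succeq0$ and $D=\|\int\Psi\,d(\mu-\sigma)\|^2$.

On the sphere, $F=b+g$ with $g(x)=\langle\Psi(x),\int\Psi\,d(\mu-\sigma)\rangle$. We have $g=\mathcal K1$, so every configuration satisfies
$$|g|\le C\sqrt D,\qquad\int g\,d\mu=D,\qquad\int g^2d\mu\le\|\mathcal K\|D .$$
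The Hilbert–Schmidt bound and the power series of the exponential give
$$\|\mathcal K\|^2\le C(\|\Sigma\|_F^2+h^{-2}),\qquad\|\Sigma\|_F^2\le C(D+1/h).$$
Hence, whenever $D$ is small enough,
$$|b(J-\log b)-D|\le C(D+1/h)^{1/2}D.\tag{15}$$

We must check that $D(\mu)$ is small. By (15), $J(\mu)\le J(\mu')=o(1)$. Since $e^s\ge1+s+cs^2$ for $|s|\le2\beta$,
$$\log F(x)\ge\beta\,x\cdot M+c\,x^\top(\Sigma-MM^\top)x-C\gamma .$$
Integrating gives $\beta|M|^2+c(\|\Sigma\|_F^2-M^\top\Sigma M)\le o(1)$, and both terms on the left are nonnegative. Thus $M\to0$ and $\|\Sigma\|_F\to0$. So $D(\mu)\le\beta|M|^2+C\|\Sigma\|_F^2\to0$.

Applying (15) to $\mu$ and $\mu'$ now gives $D(\mu)\le2D(\mu')$. Substituting this into the same estimates gives all the claims. $\square$

**Lemma 3.** *For every $j\ge1$, the functions $m$ and $a$ are well defined and continuous, and $a$ is strictly increasing on $(0,w^-]$. They satisfy*
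$$mV_w(-a)=0,\qquad V_w(t)\ge cw(t+a)^2\quad(|t|\le1).$$
*On the window, $V_w'(-1)$ is a positive constant times $w-w^-$. For each $p>0$, the function $\lambda\mapsto\lambda m(p/\lambda)$ is nondecreasing. In particular, (2) has a unique solution.*

*Proof.* The integral formula shows that $\varphi$, $\varphi'$ and $\varphi''$ are positive. Call $(m,a)$ *admissible* for $w$ if $V(t)=w\varphi(t)+m\varphi(-at)-1$ is nonnegative on $[-1,1]$ and $mV(-a)=0$.

Equations (1) say that $V(-a)=V'(-a)=0$. For $w\ge w^-$, direct substitution gives $V(-1)\ge0$, $mV(-1)=0$ and $V'(-1)\ge0$, as well as the claim about $V'(-1)$. Since $V''\ge cw$, all these pairs are admissible and satisfy the quadratic bound.

Let $(m,a)$ and $(\tilde m,\tilde a)$ be admissible for $p/\lambda$ and $p/\tilde\lambda$. Put $\nu=\lambda m\delta_{-a}-\tilde\lambda\tilde m\delta_{-\tilde a}$. Then
$$\int\varphi(st)\,d\nu(s)=\lambda V(t)-\tilde\lambda\tilde V(t)+\lambda-\tilde\lambda .$$
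Integrate against $\nu$. Since $\varphi$ has positive Taylor coefficients,
$$0\le\iint\varphi(st)\,d\nu\,d\nu\le(\lambda-\tilde\lambda)(\lambda m-\tilde\lambda\tilde m).$$
This proves the monotonicity. If $\lambda=\tilde\lambda$, all moments of $\nu$ vanish, so $m\delta_{-a}$ is determined by $w$.

For each $a\in(0,1]$, the linear system (1) has a unique positive solution $(w,m)$, continuous in $a$. This $w$ tends to $0$ as $a\to0$ and equals $w^-$ at $a=1$. By the uniqueness just proved, $a\mapsto w$ is injective. It is therefore an increasing homeomorphism onto $(0,w^-]$. $\square$

**Lemma 4.** *Let $N$ be large and let $x=z_l$ be a center of a minimizer. Then $\nabla U(x)=\Lambda(x)x$ for a scalar $\Lambda(x)$, and*
$$\nabla^2U(x)[v,v]\ge\Lambda(x)-Cp_l\quad\text{for all unit }v\perp x .$$

*Proof.* Put $x_s=x\cos s+v\sin s$ and $G(p,s)=J(\mu+p(\delta_{x_s}-\delta_x))$ for $0\le p\le p_l$. Then $\partial_pG(0,s)=U(x_s)-U(x)$.

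The argument of the logarithm in $J$ stays above $e^{-\beta}-\gamma$. The derivative $\partial_p^2G$ is a quadratic expression in $\delta_{x_s}-\delta_x$, so it is $O(s^2)$ with a constant depending only on $\beta$. Hence
$$0\le G(p_l,s)-G(0,s)\le p_l\big(U(x_s)-U(x)\big)+Cp_l^2s^2 .$$
Expanding at $s=0$ gives both claims. $\square$

### B.2 Proof of Theorem 2

#### B.2.1 Steps of Proof

Here all $m_k=0$. Thus $\lambda=q/d$, and $\lambda R_i=\sum_{l>H}p_lz_l^{\otimes i}$ for $i\ge3$.

Put $\psi(t)=\sum_{i\ge4}c_it^i$. By Taylor's theorem, $ct^4\le\psi(t)\le Ct^4$ on $[-1,1]$. With $l,l'$ ranging over the tail, (4) gives
$$\lambda^2\Delta(\mu)\ge\lambda^2\sum_{i\ge4}c_i\|R_i\|^2=\psi(1)S+\sum_{l\ne l'}p_lp_{l'}\psi(t_{ll'}).\tag{16}$$

Fix a prime power $Q$. Define a competitor $\mu'$ by placing the heads at $e_k$ and the tail classes at $v_0+\sqrt{1-|v_0|^2}\,\xi_l$. Here $e_k$ and $v_0$ are as in Step 2, and Lemma 5 provides the $\xi_l$ in the complement of the heads. We bound the terms of $\lambda^2\Delta(\mu')$ in (4), using $|v_0|^2=O(1/h)$.

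- The mean is $\sqrt{1-|v_0|^2}\sum_lp_l\xi_l$, so $|M|^2=o(S)$.
- We have $\lambda R_2=\sum_{l>H}p_lz_lz_l^\top-\lambda P$ and $\|\sum_lp_l\xi_l\xi_l^\top\|_F=O(h^{-1/2})$. Expanding in $v_0$ gives $\|\lambda R_2\|+\|\lambda R_3\|=O(1/h)+o(\sqrt S)$.
- Tail inner products equal $\xi_l\cdot\xi_{l'}+O(1/h)$. The degrees $i\ge4$ therefore contribute at most $\psi(1)S+(C/Q+o(1))S$, with $C$ independent of $Q$.
- The head–head terms vanish. The head–tail terms total $O(h^{-2})$, because $t_{kl}=O(1/h)$.

Thus $\lambda^2\Delta(\mu')\le\psi(1)S+(C/Q+o(1))S$, and in particular $D(\mu')=O(1/h)$. By (5) and (16), a minimizer satisfies
$$\sum_{l\ne l'}p_lp_{l'}t_{ll'}^4\le(C/Q+o(1))S+O(h^{-3/2}).$$
Since $h^{-3/2}=o(S)$ and $Q$ is arbitrary, the theorem follows. $\square$

#### B.2.2 Lemma

We use the isotropic subspace codes (Cameron et al., 1978; see Cohn & Kumar, 2007, Table 1). For every prime power $Q$, there is a spherical 3-design with $n_Q=(Q+1)(Q^3+1)$ points in dimension $d_Q=Q(Q^3+1)/(Q+1)$, whose distinct points have inner product $-1/Q$ or $1/Q^2$. Being a 3-design means that its moments up to order three are those of the uniform measure.

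**Lemma 5.** *Under the assumptions of Theorem 2, fix a prime power $Q$, and let $\xi$ be uniform on $\mathbb S^{d-1}$. There are $\xi_l\in\mathbb S^{d-1}$, $l>H$, such that*
$$\Big\|\sum_lp_l\xi_l^{\otimes i}-q\,\mathbb E\,\xi^{\otimes i}\Big\|^2=o(S)\quad(i=1,2,3),\qquad\sum_{l\ne l'}p_lp_{l'}(\xi_l\cdot\xi_{l'})^4\le\Big(\frac4Q+o(1)\Big)S .$$

*Proof.* A *layer* consists of $\lfloor d/d_Q\rfloor$ mutually orthogonal copies of the code. It has $L\asymp h$ points and spans all but $O(1)$ dimensions. For $i\le3$, the sum of the $i$-th tensor powers of its points is within $O(1)$ of $L\,\mathbb E\,\xi^{\otimes i}$.

Sort the tail shares, pad the list with zeros, and cut it into consecutive blocks of length $L$. Assign each block to a layer, and rotate the layers independently and uniformly.

Consider a block with mean share $\bar p$, whose shares lie in an interval of length $\omega$. Different copies of the code are orthogonal, so the block's contribution to $\sum_lp_l\xi_l^{\otimes i}$ deviates from its expectation by $O(\bar p^2+L\omega^2)$ in squared norm. The deviations are independent and centered. Because the list is sorted, we can take $\sum\omega\le\max_lp_l$. The total variance is therefore $O(S/L+L\max_lp_l^2)=o(S)$.

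Within one layer, each point satisfies
$$\sum_{l'\ne l}(\xi_l\cdot\xi_{l'})^4\le Q^{-2}\,\frac{n_Q}{d_Q}\le\frac4Q .$$
Since $p_lp_{l'}\le(p_l^2+p_{l'}^2)/2$, these pairs contribute at most $4S/Q$. Pairs in different layers contribute at most $3/d^2=o(S)$ in expectation. Markov's inequality gives a realization satisfying all the bounds. $\square$

### B.3 Proofs of the Corollaries and the Last Example

**Corollary 1.** All heads have the same value $w_1$, and (2) becomes
$$\frac{\rho h}n=\frac{w_1}{1-H/h+(H/h)\,m(w_1)} .$$
By Lemma 3, $m(w)/w$ is nonincreasing. So $w\mapsto w/(1-\alpha+\alpha m(w))$ is continuous and strictly increasing. It follows that $w_1\to w$ in (i), and $w_1\to(1-\alpha)r>w^+$ in (ii).

We also have $q\to1/(1+\alpha r)$ and $S=q^2/n$, and $q_0=\lambda(h-H)$ is bounded below. Hence (H1)–(H3) hold. Part (ii) now follows from Theorem 2 and Markov's inequality.

In (i), the sets $T_k$ of nonexceptional heads are disjoint, by (A1) and $a_k=1$. Removing $\mathcal E$ therefore changes their shares by $o(\lambda)$ for all but $o(h)$ heads. Now (A2) and Case 2 of Theorem 1 give the claim. $\square$

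**Corollary 2.** Fix $w$ as in Corollary 1(i), and choose $\alpha$ so that (3) exceeds $f$. Let $r$ be the corresponding value, and put $\rho=\lfloor rL\rfloor$. Suppose that for every large $L$ the conclusion fails for infinitely many $h$. We can then choose failing minimizers with $L\to\infty$ and $h\to\infty$. This contradicts Corollary 1(i). $\square$

**The example with $\tau=1$, $H=h$, $n=2h$ and $\rho=7$.** Conditions (H1)–(H3) fail here, so we check Steps 1–3 directly. Equation (2) reads $m/w=2/7$. Its solution is $w\approx0.8724$ and $m\approx0.2493$, with $a=1$. Then
$$W_{kk'}(t)\ge(w^2-m^2)\varphi(-1)+2m-1>0.01,$$
so Step 1 applies.

Place the $h$ heads at the vertices of a regular simplex, and place two tail classes at each antipode. This competitor has $M=0$, $R_i=0$ for $i\ge3$, and $\Delta=O(1)$. Hence (7) holds, and so do (A1) and (A2). Each tail class has share $\lambda m/2$, so $|T_k|=2$ for all but $o(h)$ heads. These pairs are disjoint, and both centers of a pair lie within $o(1)$ of $-z_k$. $\square$

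### B.4 Proof of Theorem 3

Write $e=z_1$, $\lambda=p_1/w$, $V=V_w$ and $\beta_j=\beta^{2j}/(2j)!$. With $\Psi$ as in Lemma 2, put $\Xi=\lambda^{-1}\int\Psi\,d(\mu-\sigma)$. Then $D=\lambda^2\|\Xi\|^2$.

For a power series $f=\sum f_it^i$, let $[f]=(i!\beta^{-i}f_ie^{\otimes i})_{i\ge0}$, so that $\langle[f],\Psi(x)\rangle=f(x\cdot e)$. Put $Y=[\beta_jt^{2j}V]$. Its components are $y_ie^{\otimes i}$, where
$$y_i=0\quad(i<2j),\qquad y_i=w+m(-a)^{i-2j}-\mathbf 1_{i=2j}\quad(i\ge2j).$$
As in Appendix B.1, $\|Y\|^2=\beta_j(wV(1)-V(0))$.

**Step 1: A competitor.** Let $\mathrm{He}_j$ be the monic Hermite polynomial, whose squared Gaussian norm is $j!$. The $j$-point Gauss–Hermite rule has distinct nodes and positive weights. It matches the standard Gaussian moments of orders below $2j$. Since $\mathrm{He}_j^2$ vanishes at its nodes, its moment of order $2j$ is too small by exactly $j!$.

The map from nodes and weights to the moments of orders $0,\dots,2j-1$ has an invertible Jacobian at this rule. Indeed, up to the positive weights, the Jacobian is a confluent Vandermonde matrix.

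Let $\sigma_1$ be the law of $x\cdot e$ under $\sigma$. In the variable $\sqrt h\,t$, the moments of orders below $2j$ of
$$\sigma_1-\lambda w\delta_1-\lambda ma^{-2j}\delta_{-a}$$
tend to the Gaussian moments. By the inverse function theorem, for large $h$ they are matched exactly by a positive $j$-point measure $\nu$. After rescaling, $\nu$ tends to the Gauss–Hermite rule.

Let $\bar\mu$ be the probability measure that is invariant under orthogonal maps fixing $e$ and gives $x\cdot e$ the law
$$\bar\mu_1=\lambda w\delta_1+\lambda ma^{-2j}\delta_{-a}+\nu .$$
Put $\zeta=(\bar\mu_1-\sigma_1)/\lambda$. Its moments of orders below $2j$ vanish. Its $i$-th moment tends to $y_i$, and all its moments are bounded by $\int t^{2j}d|\zeta|\le C$.

For $\bar\mu$ we have $\|\Xi\|^2=\iint k_h\,d\zeta\,d\zeta$, where
$$k_h(t,t')=e^{\beta tt'}\sum_{i\ge0}\frac{\beta^{2i}\,\mathbb E(\xi\cdot\xi')^{2i}}{(2i)!}(1-t^2)^i(1-t'^2)^i$$
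and $\xi,\xi'$ are independent uniform unit vectors in $e^\perp$. This kernel tends to $e^{\beta tt'}$ uniformly for complex $|t|,|t'|\le2$, so its Taylor coefficients converge in $\ell^1$. Therefore $\|\Xi\|^2\to\sum_i\beta^iy_i^2/i!=\|Y\|^2$.

Sampling the tail as in (6) and applying Lemma 2, we conclude that every minimizer satisfies
$$\|\Xi\|^2\le\|Y\|^2+o(1).\tag{17}$$

**Step 2: A matching bound.** The polynomial $G_h(t)=h^{-j/2}\mathrm{He}_j(\sqrt h\,t)$ tends to $t^j$ coefficientwise. Each $[t^iV]$ has a finite norm independent of $h$. Hence $Y_h=[\beta_jG_h^2V]$ satisfies $\|Y_h-Y\|\to0$.

Since $V\ge0$, we may drop the contribution of the tail:
$$\langle\Xi,Y_h\rangle\ge\beta_j\Big(wG_h(1)^2V(1)-\frac1\lambda\int G_h^2V\,d\sigma_1\Big).$$
We have $h^j\int G_h^2V\,d\sigma_1\to j!\,V(0)$, so the right side tends to $\|Y\|^2$. Together with (17), this proves
$$\|\Xi-Y\|\to0.\tag{18}$$

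**Step 3: Size of a merged group.** Fix $i>2j$. The $i$-th moment of $\sigma_1$ is $o(\lambda)$. Testing (18) against $x^{\otimes i}$ therefore gives, uniformly over unit $x$,
$$\frac1\lambda\sum_{l\ge2}p_l(x\cdot z_l)^i=m(-a)^{i-2j}(x\cdot e)^i+o(1).\tag{19}$$
For even $i$, this yields $p^*/\lambda\le ma^{i-2j}+o(1)$. Cases 1 and 3 follow, and so does the upper bound in Case 2.

In Case 2 we have $a=1$. Put $t_l=e\cdot z_l$, and use (19) with $x=e$ and $i=2j+2,\,2j+3$:
$$\frac1\lambda\sum_{l\ge2}p_lt_l^{2j+2}\to m,\qquad\frac1\lambda\sum_{l\ge2}p_lt_l^{2j+2}(1+t_l)\to0 .$$
Thus every fixed cap around $-e$ contains tail classes of total share at least $(m-o(1))\lambda$.

**Step 4: Exact merging.** On the sphere, $g=\lambda\langle\Xi,\Psi\rangle$ and
$$U=\text{const}+\log(b+g)+\frac gb+\langle E,\Psi\rangle,\qquad E=\int(\Psi-\bar\Psi)\Big(u-\frac1b\Big)d\mu .$$
By Lemma 2, $\|E\|^2\le\|\mathcal K\|\sup|u-1/b|^2=o(\lambda^2)$.

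Along a unit-speed great circle $x_s$, the first two derivatives of $\Psi(x_s)$ are bounded independently of $h$. Put $t=x_s\cdot e$ and $f(t)=t^{2j}V(t)$. Then $\ddot t=-t$ and $\dot t^2\le1-t^2$. By (18), uniformly over such circles,
$$\frac b{2\beta_j\lambda}\,\frac{d^2}{ds^2}U(x_s)=f''(t)\,\dot t^2-tf'(t)+o(1).$$

In Case 2, $f'(-1)=V'(-1)>0$. So for large $h$, the function $U$ is strictly geodesically convex on a fixed small cap around $-e$, and it has at most one critical point there. By Lemma 4, every center is a critical point. All centers in the cap therefore coincide, and Step 3 gives $p^*/\lambda\to m$. $\square$
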